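# How many samples does efficient exemplar selection need? A sharp trade-off under the random CSP hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ exemplars from $n$ candidates to represent a distribution that is known only through samples, with similarities in $[0,1]$. Bandit greedy algorithms reach the value $(1-1/e)\mathrm{OPT}-\nu$ from $\tilde O(k^3/\nu^2)$ samples, whereas exhaustive search reaches it in expectation from $k\ln(en/k)/\nu$. We show that the quadratic dependence on $1/\nu$ has a computational cause. Assume the random CSP hypothesis over alphabets of constant size, fix $\nu$, and let $k\to\infty$ with $n=\lceil k^c\rceil$, $c>1$. Then polynomial-time algorithms need $(2/e^2+O(\nu))\,k\ln(n/k)/\nu^2$ samples, and a one-pass algorithm matches this bound, constant included. In the same setting we determine the whole trade-off. With $k\ln(n/k)/\lambda$ samples and OPT approaching one, the best value that can be guaranteed in polynomial time is $1-e^{-\rho}$, where $\rho\in(0,1)$ solves $\rho-1-\ln\rho=\lambda$. Exhaustive search attains at least $\rho$. Assuming only $\mathrm{NP}\ne\mathrm{RP}$, we prove a weaker separation between the two sample sizes, which is still unbounded.

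## 1 Introduction

Many submodular objectives are averages over data. In exemplar-based clustering, prototype selection and facility location, each data point is served by the most similar member of a small chosen set. When data points are expensive to acquire, one would like to choose this set after seeing as few of them as possible.

Let $[n]$ be a set of candidates, $P$ an unknown distribution of target points, and $w(i,z)\in[0,1]$ the similarity of candidate $i$ to point $z$. For $k<n$, the problem is

$$\mathrm{OPT}:=\max_{|S|\le k}F(S),\qquad F(S):=\mathbb E_{z\sim P}\Big[\max_{i\in S}w(i,z)\Big],\tag{1}$$

with $F(\emptyset)=0$. We call (1) a *coverage instance* if all similarities are $0$ or $1$. An algorithm draws at most $m$ independent points from $P$ and may read all $n$ similarities of each.

Jawanpuria, Mishra and Gurumoorthy (2024) treat (1) as a stochastic submodular maximization problem. Their bandit greedy algorithms give probably approximately correct (PAC) guarantees of the form $(1-1/e-\epsilon)\mathrm{OPT}-\nu$. In their Section 3.5, they point out that candidates can share sampled points, which matters when samples are costly. With this sharing, their algorithm BG-NE attains $\epsilon=0$ from $O(k^3\log(nk/\delta)/\nu^2)$ points, with failure probability $\delta$.

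We ask how far this number can be reduced. Statistical arguments cannot justify even its exponent of $\nu$, because exhaustive search needs only $k\ln(en/k)/\nu$ points. Value-oracle arguments cannot justify it either, because $n$ evaluations reveal a sampled point completely. What remains is running time, so a matching lower bound has to rest on a complexity assumption. Our contributions are as follows.

**1** We give a one-pass algorithm whose expected value is bounded below by an explicit function of the sample size (Section 3.1).

**2** Our main result is that, under the random CSP hypothesis, no polynomial-time algorithm beats this function by any positive constant when $n=\lceil k^c\rceil$ and $k\to\infty$ (Section 3.2). Exhaustive search does beat it.

**3** In the same setting, we characterize the guarantees $(1-1/e-\epsilon)\mathrm{OPT}-\nu$ that polynomial-time algorithms can attain from a given number of samples (Section 3.3).

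**4** Assuming only $\mathrm{NP}\neq\mathrm{RP}$, we show that ratio $1-1/e-\epsilon$ requires $\Omega(k\ln(n/k)/\epsilon)$ samples in polynomial time, even if $\mathrm{OPT}=1$. Exhaustive search then needs only $O(k\ln(en/k))$ (Section 3.4).

Table 1 compares the sample sizes. All proofs are in the appendix.

Table 1: Samples for the guarantee $(1-1/e)\mathrm{OPT}-\nu$. The first two rows hold with probability $1-\delta$ and the others in expectation. The last row assumes Hypothesis 3.3, fixed $\nu$, $n=\lceil k^c\rceil$ and $k\to\infty$.

| Algorithm | Time | Number of samples $m$ |
|---|---|---|
| BG-NE (Jawanpuria et al., 2024) | polynomial | $O(k^3\log(nk/\delta)/\nu^2)$ |
| Greedy on a sample average (Karimi et al., 2017) | polynomial | $O((k\log n+\log(1/\delta))/\nu^2)$ |
| Exhaustive search (standard) | exponential | $k\ln(en/k)/\nu$ |
| Algorithm 1 (**this work**) | $O(nm)$ | $(2/e^2+O(\nu))\,k\ln(n/k)/\nu^2$ |
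| Lower bound (**this work**) | any polynomial | $(2/e^2+O(\nu))\,k\ln(n/k)/\nu^2$ |

## 2 Related work

### 2.1 Stochastic submodular maximization

Karimi et al. (2017, Proposition 3) obtain the second row of Table 1 by uniform convergence. Influence maximization algorithms use a similar argument to decide how many reverse reachable sets to draw (Tang et al., 2015). Kehne (2026) proves that $\Omega(k\log n/\nu^2)$ samples are needed to find coverage $\mathrm{OPT}-\nu$ when $n=k^{1+\Omega(1)}$. That bound holds regardless of running time and concerns ratio one. By the third row of Table 1, it does not extend to ratio $1-1/e$.

Feige (1998) shows that exceeding $1-1/e$ by a constant is NP-hard even when $P$ is known. We study ratios *below* $1-1/e$, which are easy when $P$ is known and become hard when samples are scarce.

### 2.2 Multiplicative updates

Pasteris et al. (2024) draw $k$ elements independently from an exponential-weights distribution to handle objectives of the form (1) under bandit feedback. Nikolaou and Terzi (2026) extend this approach to monotone submodular rewards. Algorithm 1 uses the same rounding. Its update is a capped entropy projection in the tradition of Littlestone (1988) and Kivinen and Warmuth (1999). Our contribution on this side is the step rule and analysis that give the exact curve.

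### 2.3 Trading samples for time

Decatur et al. (1999) showed, under cryptographic assumptions, that efficient learning can require extra samples. Daniely et al. (2013; 2014) derive hardness of learning by converting a learner into a refutation algorithm for random constraint satisfaction problems (CSPs). We follow their scheme. Blanc et al. (2025) obtain trade-offs from NP-hardness for specially constructed concept classes.

The difficulty particular to (1) is that unsatisfiable instances of the usual coverage reductions still have value about $1-1/e$. An algorithm with that ratio therefore refutes nothing. We overcome this by hiding the candidates produced by the reduction among many decoys of lower value.

## 3 Proposed approach

The function $\phi(r):=r-1-\ln r$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. Let $\rho$ be its inverse. For $\lambda>0$ and $V\in(0,1]$, put

$$m:=\Big\lceil\frac{k\ln(n/k)}{\lambda}\Big\rceil,\qquad \Psi_\lambda(V):=V\big(1-e^{-\rho(\lambda/V)}\big).\tag{2}$$

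The results below identify $\Psi_\lambda(V)$ as the value attainable efficiently from $m$ samples when the optimum is $V$.

### 3.1 A one-pass algorithm

For $r\in(0,1)$, define

$$b_r:=\frac{re^{-r}}{1-r},\qquad a_r:=1-e^{-r}+b_r\phi(r).$$

Algorithm 1 maintains a distribution over the candidates. When the candidates that serve a new point have total weight below $1/k$, it raises their weights.

---

**Algorithm 1** One-pass exemplar selection

**Input:** $k$, $r\in(0,1)$, and samples $z_1,\dots,z_m$.

Let $p_1$ be uniform on $[n]$. For $t=1,\dots,m$:

1. Draw $u_t$ uniformly from $(0,1)$. Set $A_t=\{i:w(i,z_t)\ge u_t\}$ and $y_t=k\,p_t(A_t)$.
2. Set $\theta_t=\min\{a_r/b_r,\ \max\{0,\ln(1/y_t)\}\}$, where $\ln(1/0)=\infty$.
3. Multiply $p_t(i)$ by $e^{\theta_t}$ for each $i\in A_t$, and normalize to obtain $p_{t+1}$.

**Output:** the set $S$ of $k$ independent draws from $p_T$, where $T$ is uniform on $[m]$.

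---

If $T$ is drawn in advance, the algorithm stores $O(n)$ numbers and performs $O(nm)$ arithmetic operations.

**Theorem 3.1.** *For every instance of (1) and every $r\in(0,1)$, Algorithm 1 satisfies*

$$\mathbb E[F(S)]\ge a_r\mathrm{OPT}-b_r\lambda .\tag{3}$$

*In particular, if $\mathrm{OPT}\ge V$ and $r=\rho(\lambda/V)$, then $\mathbb E[F(S)]\ge\Psi_\lambda(V)$. Moreover, with probability at least $1-\delta$ over $(z_t,u_t)_{t\le m}$, the expectation of $F(S)$ over the output step is at least $a_r\mathrm{OPT}-b_r\lambda-\sqrt{2\ln(1/\delta)/m}$.*

*Proof.* See Appendix B.1. □

The last statement has the PAC form used by Jawanpuria et al. (2024). For comparison, we record what a standard Chernoff argument gives without a time limit.

**Proposition 3.2.** *Let $\hat S$ maximize the sample average over all sets of size $k$, and put $\lambda'=k\ln(en/k)/m$. If $\mathrm{OPT}\ge V>0$, then*

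$$\mathbb E[F(\hat S)]\ge V\rho(\lambda'/V)\qquad\text{and}\qquad \mathbb E[F(\hat S)]\ge(\ln2)\,\mathrm{OPT}-\lambda'.$$

*Proof.* See Appendix B.2. □

We have $\lambda'\to\lambda$ as $n/k\to\infty$, and $\rho>1-e^{-\rho}$. Thus the guarantee of exhaustive search is asymptotically larger than $\Psi_\lambda(V)$ for every $\lambda$ and $V$.

### 3.2 A matching lower bound

A distribution on $\mathbb Z_q^K$ is *pairwise uniform* if each pair of coordinates is uniform on $\mathbb Z_q^2$. Fix a predicate $Q\subseteq\mathbb Z_q^K$. A constraint on $x\in\mathbb Z_q^N$ consists of indices $v\in[N]^K$ and shifts $\sigma\in\mathbb Z_q^K$. It is satisfied if $(x_{v_s}+\sigma_s)_{s\le K}\in Q$. In a *random instance*, the constraints are independent and uniform.

**Hypothesis 3.3 (random CSP).** *Fix $q\ge2$, $K\ge3$, $\eta>0$, and a predicate $Q\subseteq\mathbb Z_q^K$ that contains the support of a pairwise uniform distribution. For every sufficiently large integer constant $C$, no randomized polynomial-time algorithm does both of the following for all large $N$, on instances with $CN$ constraints:*

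- *accept with probability at least $2/3$ each instance in which a $1-\eta$ fraction of the constraints can be satisfied;*
- *reject a random instance with probability at least $2/3$.*

Feige (2002) proposed such a hypothesis for 3SAT, and Barak, Kindler and Steurer (2013) proposed it for general predicates. The sum-of-squares lower bounds of Kothari et al. (2017) are evidence for it. It is most often quoted for $q=2$. We need the form stated above, with arbitrary constant $q$ and randomized algorithms.

**Theorem 3.4.** *Assume Hypothesis 3.3. Fix $\lambda>0$, $\xi\in(0,1)$, and rationals $V\in(0,1]$ and $c>1$. Let $n=\lceil k^c\rceil$ and let $m$ be as in (2). There is no randomized polynomial-time algorithm that, for all large $k$ and every coverage instance with $\mathrm{OPT}\ge V-\xi$, draws at most $m$ samples and returns a set $S$ of size at most $k$ with*

$$\mathbb P\big[F(S)\ge\Psi_\lambda(V)+\xi\big]\ge\xi .$$

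*Proof.* See Appendix C. □

We describe the idea for $V=1$. Each constraint gives a short list of candidates, each covering about a $1/k$ fraction of the points. A satisfying assignment selects a nearly exact cover from these lists. We mix the lists with decoys that cover an $r/k$ fraction, where $r$ is slightly larger than $\rho(\lambda)$.

If the CSP is random, only its frequency distinguishes a listed candidate from a decoy. The relative entropy between the two is about $(m/k)\phi(r)$. This is less than $\ln(n/k)$, so no algorithm can locate the listed candidates, and its output has value at most about $1-e^{-r}$. If the CSP is nearly satisfiable, the assumed algorithm must do better. Evaluating its output therefore refutes random instances.

### 3.3 Sample cost of an approximation guarantee

**Corollary 3.5.** *Fix $\lambda>0$, $\nu\ge0$ and $\gamma=1-1/e-\epsilon\in(0,1-1/e]$. Consider the condition*

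$$\gamma V-\nu\le\Psi_\lambda(V)\quad\text{for all }V\in(0,1].\tag{4}$$

1. *If (4) holds, then Algorithm 1 with a suitable $r$ satisfies $\mathbb E[F(S)]\ge\gamma\,\mathrm{OPT}-\nu$ on all instances, without knowing OPT.*
2. *If (4) fails and Hypothesis 3.3 holds, then no polynomial-time algorithm has this guarantee with $m$ samples. This remains true on coverage instances with $n=\lceil k^c\rceil$ and large $k$, for each rational $c>1$.*
3. *For $\epsilon=0$ and $0<\nu<1-1/e$, condition (4) is equivalent to*
$$\lambda\le\phi\big(1-\ln(1+e\nu)\big).$$
*The right side is $\tfrac12e^2\nu^2(1+O(\nu))$ as $\nu\to0$.*

*Proof.* See Appendix B.3. □

*Remark 3.6.* Theorem 3.4 excludes every constant success probability. Hence part 2 also applies to PAC guarantees with any fixed $\delta<1$. In the sample size of BG-NE, the factor $k^3$ can be lowered to $k$. Under Hypothesis 3.3, the remaining $k\log n/\nu^2$ cannot be lowered in polynomial time.

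### 3.4 A lower bound from worst-case hardness

**Theorem 3.7.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $\lambda>0$ and $\xi\in(0,1)$, and let $m$ be as in (2). There is no randomized polynomial-time algorithm that, for all $n>k$ and every coverage instance with $\mathrm{OPT}=1$, draws at most $m$ samples and returns a set $S$ of size at most $k$ with*

$$\mathbb P\big[F(S)\ge e^{-\lambda}-e^{-1-2\lambda}+\xi\big]\ge\xi .$$

*Proof.* See Appendix D. □

*Remark 3.8.* We have $e^{-\lambda}-e^{-1-2\lambda}=1-1/e-(1-2/e)\lambda+O(\lambda^2)$. So, for small fixed $\epsilon$, ratio $1-1/e-\epsilon$ takes $\Omega(k\ln(n/k)/\epsilon)$ samples in polynomial time, even when $\mathrm{OPT}=1$. Since $\phi(1-1/e)>1/12$, exhaustive search attains $1-1/e$ on these instances from $12k\ln(en/k)$ samples.

## 4 Conclusion

The ratio $1-1/e$ is the polynomial-time limit for exemplar selection when samples are plentiful. Under the random CSP hypothesis, and for $n$ a fixed power of $k$, it is the endpoint of the exact curve $1-e^{-\rho}$, which a single pass over the data attains. The lower bounds count sampled points rather than similarity evaluations, and they keep the accuracy fixed as $k$ grows. We leave open whether the curve follows from the Boolean case of the hypothesis, and what happens when $\nu$ decreases polynomially in $k$.

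# Appendix

## A Organization

Appendix B proves the upper bounds and Corollary 3.5. Appendix C proves Theorem 3.4, and Appendix D proves Theorem 3.7. The reductions sample from rational probabilities. Implementing this with fair coins causes an exponentially small error, which we ignore.

## B Proofs related to the upper bounds

### B.1 Proof of Theorem 3.1

Write $a=a_r$ and $b=b_r$.

**Lemma B.1.** *We have $a\le1-1/e$. For $y\ge0$ and $\theta=\min\{a/b,\max\{0,\ln(1/y)\}\}$,*

$$G(y):=1-e^{-y}-by(e^\theta-1)\ \ge\ a-b\theta\ \ge\ 0 .$$

*Proof.* Let $g(y)=1-e^{-y}+b\phi(y)$. On $(0,1)$ we have $g'(y)=\frac{1-y}{y}(b_y-b_r)$, and $b_y$ increases with $y$. Hence $g(y)\ge g(r)=a$ on $(0,1]$. Taking $y=1$ gives $a\le1-1/e$.

The inequality $a-b\theta\ge0$ holds by definition. Put $y_0=e^{-a/b}$.

- If $y>1$, then $\theta=0$ and $G(y)=1-e^{-y}\ge a$.
- If $y_0\le y\le1$, then $\theta=-\ln y$ and $G(y)+b\theta=g(y)\ge a$.
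- On $[0,y_0]$ we have $\theta=a/b$, so $G$ is concave there. Since $G(0)=0$ and $G(y_0)\ge0$, we get $G(y)\ge0=a-b\theta$. □

Let $O$ be an optimal set of size exactly $k$, and put $o_t=\mathbf 1[A_t\cap O\ne\emptyset]$. The normalizer at step $t$ is $1+(y_t/k)(e^{\theta_t}-1)$, and $\theta_t\ge0$. Therefore

$$\sum_{i\in O}\ln\frac{p_{t+1}(i)}{p_t(i)}\ge\theta_to_t-y_t(e^{\theta_t}-1).$$

Lemma B.1 gives $G(y_t)\ge o_t(a-b\theta_t)$. Combining the two inequalities,

$$X_t:=1-e^{-y_t}-ao_t\ \ge\ -b\sum_{i\in O}\ln\frac{p_{t+1}(i)}{p_t(i)} .$$

The right side telescopes over $t$. By the AM–GM inequality, $\sum_{i\in O}\ln(np_{m+1}(i))\le k\ln(n/k)$. Thus on every run,

$$\frac1m\sum_{t=1}^mX_t\ge-b\lambda.\tag{5}$$

Let $\mathbb E_t$ condition on the steps before $t$. For each fixed set $S$, the random threshold gives $\mathbb P[S\cap A_t\ne\emptyset]=F(S)$. In particular, $\mathbb E_t[o_t]=\mathrm{OPT}$. If $\bar F_t$ is the expected value of $k$ independent draws from $p_t$, then

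$$\bar F_t=\mathbb E_t\big[1-(1-y_t/k)^k\big]\ge\mathbb E_t[X_t]+a\,\mathrm{OPT}.$$

Averaging over $t$ and using (5) proves (3).

Since $X_t\in[-1,1]$, the Azuma–Hoeffding inequality gives $\frac1m\sum_t(X_t-\mathbb E_tX_t)\le\sqrt{2\ln(1/\delta)/m}$ with probability at least $1-\delta$. This proves the PAC statement. Finally, if $\phi(r)=\lambda/V$, then

$$a_rV-b_r\lambda=V(1-e^{-r})=\Psi_\lambda(V).\tag{6}$$

This completes the proof. □

### B.2 Proof of Proposition 3.2

Let $\hat F$ be the sample average and let $\theta>0$. The inequality $e^{\theta x}\le1+(e^\theta-1)x$ on $[0,1]$ gives, for each $S$,

$$\mathbb E\exp\big(m[\theta\hat F(S)-(e^\theta-1)F(S)]\big)\le1 .$$

Summing over the at most $(en/k)^k$ sets and applying Jensen's inequality yields $\mathbb E[\theta\hat F(\hat S)-(e^\theta-1)F(\hat S)]\le\lambda'$. Also $\mathbb E\hat F(\hat S)\ge\mathrm{OPT}$, so

$$\mathbb EF(\hat S)\ge\frac{\theta\,\mathrm{OPT}-\lambda'}{e^\theta-1}.$$

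The two claims follow by taking $\theta=-\ln\rho(\lambda'/V)$ and $\theta=\ln2$. □

### B.3 Proof of Corollary 3.5

*Part 1.* Put $r_1=\rho(\lambda)$. Suppose first that $a_{r_1}\le\gamma$. By (4) and (6), $a_{r_1}V-b_{r_1}\lambda\ge\gamma V-\nu$ at $V=1$. Comparing slopes extends this to all $V\le1$, so $r_1$ works.

Otherwise, since $a_r$ is continuous and tends to $0$ as $r\to0$, some $r<r_1$ has $a_r=\gamma$. Applying (4) and (6) at $V=\lambda/\phi(r)<1$ gives $b_r\lambda\le\nu$. So this $r$ works.

*Part 2.* By continuity, there are a rational $V$ and $\xi>0$ with $\gamma(V-\xi)-\nu\ge\Psi_\lambda(V)+2\xi$. Since $F\le1$, the guarantee would give $\mathbb P[F(S)\ge\Psi_\lambda(V)+\xi]\ge\xi$ whenever $\mathrm{OPT}\ge V-\xi$. This contradicts Theorem 3.4.

*Part 3.* The function $(1-1/e)V-\Psi_\lambda(V)$ is nondecreasing. Indeed, with $r=\rho(\lambda/V)$, differentiation gives $\Psi_\lambda'(V)=a_r\le1-1/e$. So (4) reduces to its case $V=1$, which reads $\rho(\lambda)\ge1-\ln(1+e\nu)$. Apply the decreasing function $\phi$, and use $\phi(1-x)=x^2/2+O(x^3)$. □

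## C Proof of Theorem 3.4

Suppose that such an algorithm $\mathcal A$ exists. We use it to contradict Hypothesis 3.3.

### C.1 Parameters

Put $\mu=\lambda/V$. Choose a rational $r\in(\rho(\mu),1)$ close to $\rho(\mu)$, so that $\phi(r)<\mu$. Then choose $q$ large. We can arrange that

$$1-(1-r/q)^q\le1-e^{-\rho(\mu)}+\xi/2,\qquad -\ln r+(q-1)\ln\frac{q-1}{q-r}<\mu,\tag{7}$$

because the left sides tend to $1-e^{-r}$ and $\phi(r)$ as $q\to\infty$. For $\beta>0$, let

$$\kappa=\frac1q\,r^{-\beta}+\Big(1-\frac1q\Big)\Big(\frac{q-1}{q-r}\Big)^{\beta}.$$

This is the $\beta$-th moment, under $\mathrm{Ber}(1/q)$, of the likelihood ratio of $\mathrm{Ber}(1/q)$ to $\mathrm{Ber}(r/q)$. Jensen's inequality gives $\kappa\ge1$. As $\beta\to0$, the ratio $(\kappa^q-1)/\beta$ tends to the left side of the second inequality in (7). We may therefore fix $\beta,\zeta>0$ with

$$\kappa^q-1\le\beta\mu(1-3\zeta).\tag{8}$$

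Finally, let $L$ be a large integer constant, and set

$$D=\lceil\ln^2L\rceil,\qquad \ell=(qD)^8,\qquad \pi=\frac{2\ell}{L}\le\frac12,\qquad \omega=\frac{D}{D-q}.$$

Below, $o(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $L\to\infty$. For example, $\omega=1+o(1)$.

### C.2 The predicate

Call a list $\tau=(\tau_1,\dots,\tau_\ell)\in(\mathbb Z_q^D)^\ell$ *good* if some pairwise uniform distribution is supported on its entries. Austrin and Håstad (2011) show that much shorter random lists are already good. The following weak form suffices here.

**Lemma C.1.** *A uniformly random list is good with probability at least $1-4/(qD)^2$.*

*Proof.* Let $\mathcal H$ be the span of the real functions on $\mathbb Z_q^D$ that depend on at most two coordinates. Its dimension $d$ is at most $(qD)^2$. Let $\Phi=(\Phi_1,\dots,\Phi_d)$ be an orthonormal basis under the uniform measure, with $\Phi_1\equiv1$. The quantity $\|\Phi(x)\|^2$ is the same for all orthonormal bases, and translations act isometrically on $\mathcal H$. Hence $\|\Phi(x)\|^2=d$ for every $x$.

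The matrix $H=\ell^{-1}\sum_h\Phi(\tau_h)\Phi(\tau_h)^\top$ has mean $I$, and $\mathbb E\|H-I\|_F^2\le d^2/\ell$. By Markov's inequality, $\|H-I\|_F\le1/(2\sqrt d)$ except with probability $4d^3/\ell\le4/(qD)^2$. In that case $\|H^{-1}-I\|\le1/\sqrt d$, so the weights

$$\alpha_h=\ell^{-1}\Phi(\tau_h)^\top H^{-1}e_1$$

are nonnegative. They satisfy $\sum_h\alpha_h\Phi(\tau_h)=e_1=\mathbb E\Phi$. Thus they form a probability distribution that agrees with the uniform one on $\mathcal H$. □

Let $Q_\tau=\{\tau_1,\dots,\tau_\ell\}$ if $\tau$ is good, and $Q_\tau=\mathbb Z_q^D$ otherwise. Our predicate is the Cartesian product over all lists,

$$Q=\prod_\tau Q_\tau .$$

Its arity is a constant. It supports a pairwise uniform distribution, since a product of such distributions is pairwise uniform. Each constraint has one *component* for every $\tau$, consisting of $D$ indices and $D$ shifts. We apply Hypothesis 3.3 to $Q$ with $\eta=1/D$ and $C\ge2$. None of the estimates below depends on $C$.

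### C.3 The reduction

For $n=\lceil k^c\rceil$, put $B=\lfloor\log_L(n/k)\rfloor$. Given a CSP on $N$ variables, take the least $k$ with $k_0:=kB\ge N$. Since $B\sim(c-1)\log_Lk$, for large $N$ we have

$$N\le k_0\le2N,\qquad \frac{m}{k_0}\le(1+o(1))\frac{\ln L}{\lambda}.\tag{9}$$

**Blocks.** Choose $k_0$ distinct constraints uniformly at random. For each, draw a uniform list $\tau$ independently and keep only the component indexed by $\tau$. Call it a *block*. A block has $D$ *slots*, and slot $s$ carries a variable index $v_s$ and a shift $\sigma_s$.

**Points.** For each variable, take all slots that carry it, in a fixed order. Split them into groups of $q$ and discard the remainder. Each group is a *point*. Give the slots of a point distinct labels $j_s\in\mathbb Z_q$. Fewer than $qN\le qk_0$ slots are discarded, so the number $M$ of points satisfies

$$k_0D\le q\omega M.\tag{10}$$

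**Atoms.** Give each block $L$ *atoms*, and mark each atom independently with probability $\pi$. An atom has one bit for every retained slot of its block.

- For $h\le\ell$, the $h$-th marked atom, if it exists, has bit $\mathbf 1[\tau_{h,s}-\sigma_s=j_s]$ at slot $s$.
- Any further marked atoms have independent $\mathrm{Ber}(1/q)$ bits.
- Unmarked atoms, the decoys, have independent $\mathrm{Ber}(r/q)$ bits.

An atom covers a point if it has a $1$ in some slot of that point.

**Candidates.** Split the blocks, in a fixed way, into $k$ bundles of $B$ blocks. A candidate consists of one atom from each block of a bundle, and it covers whatever its atoms cover. There are $kL^B\le n$ candidates. Add candidates that cover nothing until there are $n$.

**Distribution.** With probability $V$, the target is a uniform point. Otherwise it is an extra point that no candidate covers.

A *trial* builds this instance, runs $\mathcal A$ on samples from it, and computes $F(S)$ for the output $S$. This takes time polynomial in $N$.

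### C.4 Nearly satisfiable instances

**Lemma C.2.** *If some $x$ satisfies a $1-1/D$ fraction of the constraints, then $\mathrm{OPT}\ge V-\xi$ with probability $1-o(1)$.*

*Proof.* Call a block *sound* if $x$ satisfies its constraint, its list is good, and it has at least $\ell$ marked atoms. By Lemma C.1 and a Chernoff bound, a block is unsound with probability at most $1/D+4/(qD)^2+e^{-\ell/4}=o(1)$.

In a sound block, $(x_{v_s}+\sigma_s)_s=\tau_h$ for some $h\le\ell$. Choose the $h$-th marked atom, whose bit at slot $s$ is $\mathbf 1[x_{v_s}=j_s]$. Choose arbitrary atoms in the other blocks. These choices form $k$ candidates.

Every point has a slot $s$ with $j_s=x_{v_s}$. The point is covered unless that slot lies in an unsound block. By (10), the expected fraction of uncovered points is at most $o(1)\cdot k_0D/M=o(1)$. Markov's inequality finishes the proof. □

### C.5 Random instances

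Now let the CSP be random. All components of a random constraint have the same law. Hence the indices and shifts of a block are independent of its list $\tau$. Condition on the indices and shifts of all blocks, which fixes the points and the labels $j_s$. The symbols $\tau_{h,s}$ remain independent and uniform. Consequently:

> The atoms are independent. Each is marked with probability $\pi$. Given its mark, its bits are independent, with law $\mathrm{Ber}(1/q)$ if it is marked and $\mathrm{Ber}(r/q)$ if not.

The choice of sampled points is independent of the atoms. Call a slot *observed* if it belongs to a sampled point. Let $\mathcal V$ consist of the sampled points, the bits of all atoms at observed slots, and the coins of $\mathcal A$. Then $\mathcal V$ determines the output $S$. It therefore determines the set $U$ of atoms that occur in $S$, and $|U|\le k_0$.

**Lemma C.3.** *The expected number of marked atoms in $U$ is $o(1)\cdot k_0$.*

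*Proof.* For an atom $u$, let $\Lambda_u$ be the likelihood ratio of its observed bits, marked against unmarked. Bayes' rule gives

$$\mathbb P[u\text{ marked}\mid\mathcal V]=\frac{\pi\Lambda_u}{\pi\Lambda_u+1-\pi}\le2\pi\Lambda_u.\tag{11}$$

Let $Y_t$ count the slots of the block of $u$ that lie in the $t$-th sampled point. The $Y_t$ are independent and lie in $[0,q]$. By (10), $\mathbb EY_t\le VD/M\le Vq\omega/k_0$. The block has at most $\sum_tY_t$ observed slots. Since $\kappa\ge1$ and $\kappa^y\le1+(\kappa^q-1)y/q$ on $[0,q]$,

$$\mathbb E[\Lambda_u^\beta\mid u\text{ marked}]\le\mathbb E\big[\kappa^{\sum_tY_t}\big]\le\exp\Big((\kappa^q-1)\frac{V\omega m}{k_0}\Big)\le L^{\beta(1-2\zeta)}.$$

The last step uses (8) and (9), for large $L$ and $N$. By Markov's inequality, a marked atom has $\Lambda_u>L^{1-\zeta}$ with probability at most $L^{-\beta\zeta}$. The expected number of such marked atoms in the entire instance is thus at most $2\ell k_0L^{-\beta\zeta}$.

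By (11), the atoms of $U$ with $\Lambda_u\le L^{1-\zeta}$ include at most $4\ell k_0L^{-\zeta}$ marked atoms in expectation. Both bounds are $o(1)\cdot k_0$, because $\ell$ is polylogarithmic in $L$. □

**Lemma C.4.** *With probability $1-o(1)$, we have $F(S)\le\Psi_\lambda(V)+3\xi/4$.*

*Proof.* Given $\mathcal V$ and all marks, the unobserved bits are independent and retain their original laws. We count three kinds of covered points.

*Sampled points.* By (9) and (10), they form a fraction at most $m/M=O(q\ln L/(\lambda D))=o(1)$.

*Unsampled points covered by a marked atom of $U$.* Each such atom covers at most $D/q$ of them in conditional expectation. By Lemma C.3 and (10), their expected fraction is $o(1)$. Markov's inequality makes it at most $\xi/16$ with probability $1-o(1)$.

*Unsampled points covered by an unmarked atom of $U$.* For a point $z$, let $n_z$ count the pairs $(u,s)$ in which $u\in U$ is unmarked and $s$ is a slot of its block lying in $z$. Then $\sum_zn_z\le k_0D\le q\omega M$. An unsampled point is covered in this way with conditional probability $1-(1-r/q)^{n_z}$. By concavity, the conditional mean of the covered fraction is at most

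$$1-(1-r/q)^{q\omega}\le1-e^{-\rho(\mu)}+\xi/2+o(1),$$

where we used (7). Distinct points have disjoint slots, so these events are conditionally independent. Since $M\to\infty$, Hoeffding's inequality shows that the fraction exceeds its conditional mean by more than $\xi/16$ with probability $o(1)$.

Adding the three fractions and multiplying by $V\le1$ proves the lemma. □

### C.6 Completing the proof

Fix a rational threshold strictly between $\Psi_\lambda(V)+3\xi/4$ and $\Psi_\lambda(V)+\xi$. Given a CSP, run $\lceil4/\xi\rceil$ trials with independent coins. Accept if $F(S)$ exceeds the threshold in some trial. Fix $L$ sufficiently large, and let $N$ be large.

On a nearly satisfiable instance, Lemma C.2 and the guarantee of $\mathcal A$ make each trial succeed with probability at least $\xi/2$. We accept with probability at least $1-e^{-2}>2/3$. On a random instance, Lemma C.4 and a union bound show that we accept with probability at most $1/3$. This contradicts Hypothesis 3.3. □

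## D Proof of Theorem 3.7

We use the following result of Feige (1998, Theorem 5.3 and its proof). For each $\eta>0$, given $k$ and sets $T_1,\dots,T_R\subseteq\Omega$, all of size $|\Omega|/k$, it is NP-hard to distinguish between two cases:

- **Yes:** some $k$ of the sets partition $\Omega$.
- **No:** any $k$ of the sets cover at most a $1-1/e+\eta$ fraction of $\Omega$.

We may assume $R\ge\max\{k,2\}$. Put $h(r)=r-r^2/e$, so that the target value is $h(e^{-\lambda})+\xi$. Choose rationals $r\in(e^{-\lambda},1)$, $\eta>0$ and $t_0$ with

$$h(r)+\eta<t_0<h(e^{-\lambda})+\xi .$$

Choose $\zeta\in(0,1)$ with $(1+\zeta)^2\ln(1/r)\le(1-\zeta)\lambda$.

Make $L=R^c$ copies of each set, for a large integer constant $c$. These are the $n=RL$ candidates. A sample from $P_0$ is generated by drawing $x\in\Omega$ uniformly and letting each copy of each set containing $x$ cover the sample independently with probability $r$. The corresponding objective $F_0$ can be computed exactly in polynomial time. Run the assumed algorithm on samples from $P_0$, and accept if $F_0(S)>t_0$.

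**No case.** Let $j(x)$ count the selected copies whose sets contain $x$. For uniform $x$, we have $\mathbb Ej\le1$ and $\mathbb P[j\ge1]\le1-1/e+\eta$. For all integers $j\ge0$,

$$1-(1-r)^j\le r^2\mathbf 1[j\ge1]+r(1-r)j .$$

Indeed, equality holds at $j=0,1$, and each later increment of the left side is at most $r(1-r)$. Hence $F_0(S)\le h(r)+\eta$, and we never accept.

**Yes case.** Say that $T_1,\dots,T_k$ partition $\Omega$. For $J\in[L]^k$, define $P_J$ like $P_0$, except that copy $J_i$ of $T_i$ always covers the sample when $x\in T_i$. Call these copies *planted*. The objective $F_J$ has optimum $1$, and $F_J(S)=F_0(S)$ if $S$ contains no planted copy. Draw $J$ uniformly, and consider $m$ samples from $P_J$.

Let $d_i$ count the draws $x$ that lie in $T_i$. It is binomial with mean $m/k$. For large $c$, this mean lies between $(\ln L)/\lambda$ and $(1+\zeta)(\ln L)/\lambda$. By a Chernoff bound, except with probability $kL^{-\zeta^2/(3\lambda)}$, every $d_i$ is at most $(1+\zeta)^2(\ln L)/\lambda$. In that case

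$$Lr^{d_i}\ge L^\zeta\quad\text{for all }i\le k.\tag{12}$$

The draws $x$ have the same law under $P_0$ and $P_J$. Condition on draws that satisfy (12). Let $W_i$ count the copies of $T_i$ that cover all $d_i$ of its samples.

The likelihood ratio of the mixture over $J$ against $P_0$ is $\prod_iW_i/(Lr^{d_i})$. Under $P_0$, the $W_i$ are independent with laws $\mathrm{Bin}(L,r^{d_i})$. The ratio thus has second moment at most $(1+L^{-\zeta})^k$. So the two sample laws have total variation distance at most $\frac12(e^{kL^{-\zeta}}-1)^{1/2}$.

Under the mixture, $W_i$ has law $1+\mathrm{Bin}(L-1,r^{d_i})$, which gives $\mathbb E[1/W_i]\le1/(Lr^{d_i})\le L^{-\zeta}$. Given the samples, $J_i$ is uniform among these $W_i$ copies. Hence $S$ contains a planted copy with probability at most $k^2L^{-\zeta}$.

Since $k\le R$ and $L=R^c$, the three error terms sum to at most $\xi/2$ for a sufficiently large constant $c$. Under each $P_J$, the algorithm has $F_J(S)>t_0$ with probability at least $\xi$. Under $P_0$, it therefore has $F_0(S)>t_0$ with probability at least $\xi/2$.

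Repeating the test a constant number of times decides an NP-hard problem with one-sided error. Thus $\mathrm{NP}=\mathrm{RP}$, a contradiction. □
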